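\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{ithm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{defn}[lem]{Definition}
\newtheorem{ex}[lem]{Example}
\newtheorem{obs}[lem]{Observation}
\newtheorem{question}[lem]{Question}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\mrank}{mRank}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title[The monotone rank of a random matrix]{The monotone rank of a random matrix:\\ a sharp threshold at $n\ln n$ rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When each column of a matrix is distorted by an unknown increasing function, a natural estimate of its rank is the \emph{monotone rank}, the least rank of a matrix with the same orders within columns. We ask how much data is needed for this estimate to be correct.
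For an $m\times n$ matrix with independent, uniformly random column orders, where $n\to\infty$ and $m/n\to\infty$, we show that with high probability the monotone rank is $n-\lfloor (1+o(1))\,n\ln n/m\rfloor$. In particular, full monotone rank has a sharp threshold at $m=n\ln n$.
The proof counts the chambers of a hyperplane arrangement which contain a low rank matrix in terms of cycles of random permutations.
We then show that nearly linear amounts of data suffice in two models of rank $d$.
If the rows come from bounded points perturbed by Gaussian noise of constant size, and the column directions include a well-conditioned basis, then $O(d\log^2 d)$ rows make the monotone rank exactly $d$ with high probability.
If both points and directions are uniform on the sphere, then $O(d\log^5 d)$ rows and columns do so.
\end{abstract}

\maketitle

\section{Introduction}

Many experiments record a quantity only through an unknown increasing function of it. In calcium imaging, for example, each neuron converts activity to fluorescence along its own response curve. Such distortions change the rank of a data matrix, but they leave the order within each column intact. One can therefore try to estimate the dimension of the data from these orders alone.

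Throughout, our data matrices have no ties within columns.

\begin{defn}
The \emph{monotone rank} $\mrank(A)$ is the minimum rank of a matrix $B$ each of whose columns is in the same order as the corresponding column of $A$.
\end{defn}

This notion is due to Egger, Itskov, Wu and Yarosh; see Lienkaemper \cite{lien}. Suppose that
\begin{equation}\label{eq:model}
A_{ij}=f_j(p_i\cdot h_j)
\end{equation}
for points $p_1,\dots,p_m\in\R^d$, normal vectors $h_1,\dots,h_n\in\R^d$, and strictly increasing functions $f_1,\dots,f_n$. Then $\mrank(A)\le d$. However, when there are few rows, the orders may fit a matrix of lower rank by accident.

\begin{ex}\label{ex:accident}
The matrices
\[
A=\begin{pmatrix}1&4&2\\2&1&4\\3&2&3\\4&3&1\end{pmatrix},\qquad
B=\begin{pmatrix}0&5&-5\\1&0&-1\\3&1&-4\\4&2&-6\end{pmatrix}
\]
have the same column orders. The matrix $A$ has rank three, but the columns of $B$ sum to zero, so $\mrank(A)\le 2$.
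\end{ex}

\textbf{How much data is needed before the monotone rank equals the true rank?}
We first review what is known. Giusti et al.\ \cite{giusti} use topology to detect geometric structure from the order of matrix entries, and Dunn and Anderson \cite{dunn} test order data against a given linear model. Wu and Itskov \cite{wu} give a topological estimator of dimension which, under suitable assumptions, is consistent in the limit of large data. Lyu and Fu \cite{lyu} give finite sample bounds for approximately removing the nonlinearities in a related model.

Lienkaemper \cite{lien} bounds the monotone rank from below by the Radon rank and the VC rank. These are VC dimensions of sets of at most $2mn$ and $m^2$ sign vectors, so they can reach $d$ only on matrices of size exponential in $d$. The same paper uses Forster's theorem to construct $N\times N$ matrices of monotone rank at least $\sqrt N-1$, and poses the goal of obtaining lower bounds from less data. For the closely related Euclidean dimension of a preference profile, Bogomolnaia and Laslier \cite{bl} determine the worst case using cyclic orders, and Thorburn et al.\ \cite{tpv} show that in some regimes almost all profiles fail to be representable. Counting sign patterns of polynomials, as in \cite{warren,afr}, shows that random matrices have large monotone rank, but is too coarse to distinguish one rank from the next.

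In this paper, we locate the thresholds exactly when the columns are independent. We say that an event holds \emph{with high probability} if its probability tends to one.

\begin{ithm}\label{thm:law}
Let $A$ be an $m\times n$ matrix whose column orders are independent and uniformly random. Fix $0<\eps<1$. If $n\to\infty$ and $m/n\to\infty$, then with high probability
\[
\left\lfloor (1-\eps)\frac{n\ln n}{m}\right\rfloor\ \le\ n-\mrank(A)\ \le\ \left\lfloor (1+\eps)\frac{n\ln n}{m}\right\rfloor .
\]
\end{ithm}

Thus if $m\sim c\,n\ln n$ and $1/c$ is not an integer, the monotone rank is exactly $n-\lfloor 1/c\rfloor$ with high probability. In particular, $(1+o(1))\,d\ln d$ samples of $d$ independent continuous variables are necessary and sufficient for their orders to force dimension $d$.

Next, we show that nearly the same number of rows suffices for correlated columns. The points may be arranged arbitrarily within a bounded region, so long as they are then perturbed.

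\begin{ithm}\label{thm:smooth}
There is an absolute constant $C$ with the following property. Let $h_1,\dots,h_n\in\R^d$ be fixed unit vectors, and suppose that $r\le d$ of them form a matrix with least singular value at least $\kappa>0$. Let $p_i=q_i+\sigma g_i$, where $0<\sigma\le1$, the $q_i$ are fixed points with $|q_i\cdot h_j|\le 1$, and the $g_i$ are independent standard Gaussian vectors. If $m\ge 2r$, then with probability at least $1-C/m$ the matrix \eqref{eq:model} satisfies
\[
\mrank(A)\ \ge\ r-\left\lfloor \frac{C\,r\ln^2 m}{\sigma\kappa\, m}\right\rfloor .
\]
\end{ithm}

When $r=d$ and $\sigma,\kappa$ are constant, this gives $\mrank(A)=d$ from $O(d\log^2d)$ rows. By Theorem \ref{thm:law}, at most one logarithm can be saved.

A random basis is not well conditioned. For random normal vectors we use a different argument, which takes advantage of extra columns.

\begin{ithm}\label{thm:sphere}
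There is an absolute constant $C$ with the following property. Let $p_1,\dots,p_m$ and $h_1,\dots,h_n$ be independent and uniform on the unit sphere in $\R^d$. If $d\to\infty$ and $m,n\ge Cd\ln^5 d$, then with high probability the matrix \eqref{eq:model} has monotone rank exactly $d$.
\end{ithm}

For $N\times N$ matrices in this model, the orders therefore determine ranks as large as a constant times $N/\ln^5N$, while the Radon and VC ranks stop at $O(\log N)$. All three theorems concern the information contained in the orders. We do not give an algorithm for computing monotone rank.

The threshold $n\ln n$ can be guessed from conic geometry. The cone of increasing vectors in $\R^m$ has statistical dimension about $\ln m$, and randomly \emph{rotated} cones obey the kinematic formula of Amelunxen et al.\ \cite{almt}. Klivans and Swartz \cite{ks} and Kabluchko, Vysotsky and Zaporozhets \cite{kvz} relate such quantities to characteristic polynomials, and \cite{kvz} counts the chambers met by a linear subspace in general position. Our method builds on this point of view. The difficulties are that our cones are only permuted, and that the low rank matrices form a set which is neither linear nor in general position.

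The paper is organized as follows. In Section \ref{sec:chambers}, we bound the probability that a chamber contains a low rank matrix. We prove Theorem \ref{thm:law} in Section \ref{sec:law}, Theorem \ref{thm:smooth} in Section \ref{sec:smooth}, and Theorem \ref{thm:sphere} in Section \ref{sec:sphere}. Section \ref{sec:open} lists open questions, and the appendix proves a lemma on random permutations.

\section{Chambers, cycles, and matrices of low rank}\label{sec:chambers}

The hyperplanes $X_{ij}=X_{i'j}$, for $i\ne i'$, cut $\R^{m\times n}$ into $(m!)^n$ open chambers, one for each choice of column orders. We will also need coarser arrangements.

\begin{defn}
For each column $j$, choose a partition of $[m]$ into \emph{blocks}. The associated \emph{block arrangement} consists of the hyperplanes $X_{ij}=X_{i'j}$ for which $i\ne i'$ lie in a common block of column $j$. Its \emph{group} $G$ is the product of the symmetric groups of all blocks of all columns, acting on $\R^{m\times n}$ by permuting entries.
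\end{defn}

\begin{obs}\label{obs:chamber}
If $\mrank(A)\le r$, then in every block arrangement, the chamber containing $A$ contains a matrix of rank at most $r$.
\end{obs}

\subsection{Counting chambers}
Let $\ell_1,\dots,\ell_M$ be linear forms on a real vector space $V$. We allow repeated and zero forms. A \emph{chamber} is a component of the set where no $\ell_e$ vanishes. For $S\subseteq[M]$, the \emph{flat} $F_S$ is the common kernel of the forms indexed by $S$. We say that $S$ is \emph{admissible} if
\[
\ell_e\notin\spn\{\ell_s\mid s\in S,\ s>e\}\qquad\text{for every }e\in[M].
\]
These are the sets with no broken circuit. Part (a) of the next lemma is a form of Zaslavsky's theorem \cite{zas}. We write $b_0$ for the number of connected components.

\begin{lem}\label{lem:count}
(a) The number of chambers equals the number of admissible sets.

(b) Let $g:Z\to V$ be a smooth map from a manifold which is transverse to every flat. Then the number of chambers which meet $g(Z)$ is at most
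\[
\sum_{S\text{ admissible}} b_0\big(g^{-1}(F_S)\big).
\]
\end{lem}

\begin{proof}
For (b), we show that the sum bounds the number of components of the subset of $Z$ where no $\ell_e\circ g$ vanishes. We use induction on $M$. The case $M=0$ is clear, and if some form is zero then both quantities are zero.

Otherwise, let $H=\ker\ell_M$. The admissible sets not containing $M$ are those of the list $\ell_1,\dots,\ell_{M-1}$. The admissible sets containing $M$ are obtained by adding $M$ to those of the list $\ell_1|_H,\dots,\ell_{M-1}|_H$. The map $g^{-1}(H)\to H$ is again a smooth map from a manifold, transverse to every flat.

Let $Z'\subseteq Z$ be the set where the first $M-1$ forms do not vanish. Deleting a connected smooth hypersurface, closed as a subset, from a manifold increases the number of components by at most one. Hence
\[
b_0\big(Z'\setminus g^{-1}(H)\big)\le b_0(Z')+b_0\big(Z'\cap g^{-1}(H)\big),
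\]
and (b) follows by induction. If $g$ is the identity, then the components are convex and equality holds at each step. This proves (a).
\end{proof}

For $\pi$ in the group of a block arrangement, the fixed space $\Fix(\pi)$ is a flat. Its dimension is the total number of cycles of $\pi$.

\begin{lem}\label{lem:cycles}
In a block arrangement, each flat $F$ is equal to $F_S$ for exactly as many admissible sets $S$ as there are $\pi\in G$ with $\Fix(\pi)=F$.
\end{lem}

\begin{proof}
The flat $F$ consists of the matrices which are constant on the parts of some refinement of the blocks. Let these parts have sizes $a_1,a_2,\dots$. The admissible sets with $F_S\supseteq F$ are the admissible sets of the hyperplanes containing $F$. By Lemma \ref{lem:count}(a), there are $\prod a_i!$ of them. This is also the number of $\pi$ with $\Fix(\pi)\supseteq F$. The claim follows by induction on the codimension of $F$.
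\end{proof}

The number $c$ of cycles of a uniform permutation of $a$ elements satisfies $\E z^{c}=\prod_{i=1}^a(1+(z-1)/i)$. Suppose that there are $b$ blocks in total and that $\pi$ is uniform in $G$. Then Markov's inequality gives, for all $z\ge1$,
\begin{equation}\label{eq:tail}
\Pr\big(\dim\Fix(\pi)\ge t\big)\le z^{-t}\exp\big((z-1)\,b\,(1+\ln m)\big).
\end{equation}

\subsection{Chambers which contain a low rank matrix}
The matrices of rank at most $n-k$ have codimension $k(m-n+k)$. After a small generic translation, they miss every flat of smaller dimension. To control the remaining flats, we use the following form of B\'ezout's theorem.

\begin{thm*}[\cite{ms}]
Consider $a+b$ polynomial equations in $x\in\mathbb C^a$ and $y\in\mathbb C^b$, the $i$th of which has degree at most $\alpha_i$ in $x$ and at most $\beta_i$ in $y$. The number of isolated solutions is at most the coefficient of $s^at^b$ in $\prod_i(\alpha_is+\beta_it)$.
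\end{thm*}

\begin{prop}\label{prop:main}
Let $1\le k\le n\le m$. In any block arrangement, the fraction of chambers which contain a matrix of rank at most $n-k$ is at most
\[
\Big(\frac{50m}{n}\Big)^{kn}\,\Pr\big(\dim\Fix(\pi)\ge k(m-n)\big),
\]
where $\pi$ is uniform in $G$.
\end{prop}

\begin{proof}
Let $r=n-k$. In a matrix of rank at most $r$, some $k$ columns are linear combinations of the others. There are at most $2^n$ choices for these columns, and we fix one. Write $X=(X',X'')$, where $X''$ consists of the chosen columns, and define
\[
\Psi(X,\Lambda)=X''-X'\Lambda,\qquad \Lambda\in\R^{r\times k}.
\]
We must count the chambers containing some $X$ for which $\Psi(X,\Lambda)=0$ has a solution $\Lambda$. Chambers are open and finite in number. So for every small enough $D\in\R^{m\times k}$, each of these chambers also contains some $X$ for which $\Psi(X,\Lambda)=D$ has a solution.

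By Sard's theorem, we may choose $D$ to be a regular value of the restriction of $\Psi$ to $F\times\R^{r\times k}$, for every flat $F$. Then $Z=\Psi^{-1}(D)$ is a manifold, and the projection $g(X,\Lambda)=X$ on $Z$ is transverse to every flat. The manifold
\[
W_F=g^{-1}(F)=\{(X,\Lambda)\in F\times \R^{r\times k}\mid \Psi(X,\Lambda)=D\}
\]
is empty unless $\dim F+rk\ge mk$. In particular, it is empty unless $\dim F\ge k(m-n)$.

We claim that $b_0(W_F)\le(23m/n)^{kn}$. If $r=0$, then $W_F$ has at most one point, so let $r\ge1$. For almost every $(X_0,\Lambda_0)\in F\times\R^{r\times k}$, the squared distance from $(X_0,\Lambda_0)$ has only nondegenerate critical points on $W_F$ \cite[Theorem 6.6]{milnor}. Since $W_F$ is closed, each component contains one of them. With a Lagrange multiplier $Y\in\R^{m\times k}$, the critical points are the solutions of
\[
X=X_0+\operatorname{proj}_F(-Y\Lambda^T,\,Y),\qquad
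\Lambda-\Lambda_0+(X')^TY=0,\qquad
X''-X'\Lambda=D .
\]
Because $D$ is a regular value and the critical points are nondegenerate, the Jacobian of this system is invertible at each real solution. This remains true after we use the first equation to eliminate $X$, so these solutions are isolated over $\mathbb C$.

After this substitution, we have $rk$ equations of degree at most $(2,1)$ in $(Y,\Lambda)$, and $mk$ equations of degree at most $(1,2)$. Thus $b_0(W_F)$ is at most the coefficient of $s^{mk}t^{rk}$ in $(2s+t)^{rk}(s+2t)^{mk}$. Evaluating at $s=1$ and $t=r/m$ gives
\[
b_0(W_F)\le 3^{rk}e^{2rk}(m/r)^{rk}\le (23m/r)^{rk}\le(23m/n)^{kn}.
\]
This proves the claim.

By Lemmas \ref{lem:count}(b) and \ref{lem:cycles}, the number of chambers meeting $g(Z)$ is at most $\sum_{\pi\in G}b_0(W_{\Fix(\pi)})$. There are $|G|$ chambers in all. Summing over the at most $2^n\le 2^{kn}$ choices of columns completes the proof.
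\end{proof}

\section{Random matrices and the sharp threshold}\label{sec:law}

Proposition \ref{prop:main} shows that a relation among the columns costs about $m$ cycles, while each column supplies about $\ln m$. To see that this is tight, we need the cycles of independent permutations to be nearly linearly independent. We prove the following lemma in the appendix.

\begin{lem}\label{lem:span}
For each $0<\eps<1$ there is a $c>0$ such that the following holds for all large $\nu$. If $m=\lfloor(1-\eps)\nu\ln\nu\rfloor$, then with probability at least $1-e^{-c\nu}$, the fixed spaces of $\nu-1$ independent uniform permutations of $[m]$ together span $\R^m$.
\end{lem}

With this, we show that the accident in Example \ref{ex:accident} is typical below the threshold.

\begin{prop}\label{prop:relation}
Let $\eps$ and $c$ be as in Lemma \ref{lem:span}, let $\nu$ be large, and let $m\le(1-\eps)\nu\ln\nu$. Choose $\nu$ independent uniform orders on $[m]$. With probability at least $1-\nu e^{-c\nu}$, there is an $m\times\nu$ matrix with these column orders whose columns sum to zero.
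\end{prop}

\begin{proof}
The conclusion is preserved by deleting rows, so we may take $m=\lfloor(1-\eps)\nu\ln\nu\rfloor$. Use the arrangement with one block in each column. Let $W\subset\R^{m\times\nu}$ be the subspace of matrices whose columns sum to zero. By Lemma \ref{lem:count}(a), the number of chambers meeting $W$ is the number of admissible sets for the restricted forms $\ell_e|_W$.

Every flat is a product $F=F^1\times\dots\times F^\nu$ of subspaces of $\R^m$. Call $F$ \emph{good} if any $\nu-1$ of its factors together span $\R^m$. Suppose that $S$ is admissible and $F_S$ is good. Each form $\ell_e$ involves only one column, so the factors of $F_{S\cup\{e\}}$ still span $\R^m$. Equivalently,
\[
F_{S\cup\{e\}}+W=\R^{m\times\nu}.
\]
Hence restriction to $W$ is injective on $\spn\{\ell_s\mid s\in S\cup\{e\}\}$. Since $\ell_e$ is not in the span of the forms $\ell_s$ with $s\in S$ and $s>e$, the same holds after restricting to $W$. Thus $S$ is admissible for the restricted forms.

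By Lemma \ref{lem:cycles}, the fraction of chambers meeting $W$ is therefore at least the probability that $\Fix(\pi)$ is good. By Lemma \ref{lem:span} and a union bound, this is at least $1-\nu e^{-c\nu}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
For the first inequality, let $k=\lfloor(1-\eps)n\ln n/m\rfloor$. We may assume $1\le k\le\ln n$. Choose $k$ disjoint groups of $\nu=\lfloor n/k\rfloor$ columns. Since $\nu\ln\nu=(1-o(1))\,n\ln n/k$, we have $m\le(1-\eps/2)\nu\ln\nu$ for large $n$. By Proposition \ref{prop:relation}, with high probability we can replace each group by columns which are in the same orders and sum to zero. This gives $k$ independent relations, so $\mrank(A)\le n-k$.

For the second inequality, let $k=\lfloor(1+\eps)n\ln n/m\rfloor+1$. If $m>3n\ln n$, keep only $\lfloor 3n\ln n\rfloor$ rows. This leaves $k=1$ and cannot increase the monotone rank. We may thus assume $m\le3n\ln n$, so that
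\[
n(1+\ln m)=(1+o(1))\,n\ln n\le(1+o(1))\frac{km}{1+\eps}.
\]
Apply Observation \ref{obs:chamber}, Proposition \ref{prop:main} and \eqref{eq:tail}, with $b=n$ and $z=1+\eps$. Since $m/n\to\infty$, we obtain
\begin{align*}
\ln\Pr\big(\mrank(A)\le n-k\big)
&\le kn\ln(50m/n)-k(m-n)\ln(1+\eps)+\eps n(1+\ln m)\\
&\le km\Big(\frac{\eps}{1+\eps}-\ln(1+\eps)+o(1)\Big).
\end{align*}
This tends to $-\infty$, because $\ln(1+\eps)>\eps/(1+\eps)$.
\end{proof}

\section{Perturbed point arrangements}\label{sec:smooth}

In the setting of Theorem \ref{thm:smooth}, the column orders are neither uniform nor independent. However, up to a small error, they become so within suitable hidden blocks. The reason is that a Gaussian with any mean is very nearly a mixture of Gaussians centered on a fixed grid. This fact is familiar from lattice cryptography \cite{peikert}; we include a proof of the version we need.

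\begin{lem}\label{lem:grid}
Let $m\ge3$, $s>0$, $z\in\R$, and $\tau=s/\sqrt{\ln m}$. Choose $y\in\tau\Z$ with probability proportional to $e^{-(y-z)^2/s^2}$, and independently choose $\xi\sim N(0,s^2/2)$. Then the law of $y+\xi$ is within total variation distance $O(m^{-4})$ of $N(z,s^2)$. Further, $|y-z|\le 3s\sqrt{\ln m}$ with probability $1-O(m^{-4})$. The implied constants are absolute.
\end{lem}

\begin{proof}
Completing the square, the density of $y+\xi$ at $x$ is proportional to
\[
e^{-(x-z)^2/(2s^2)}\sum_{y\in\tau\Z}e^{-2(y-w)^2/s^2},\qquad w=\frac{x+z}2 .
\]
By Poisson summation, the sum is a constant multiple of
\[
1+2\sum_{k\ge1}e^{-\pi^2k^2s^2/(2\tau^2)}\cos(2\pi kw/\tau)=1+O(m^{-4}).
\]
This proves the first claim. For the second, the total weight of $\tau\Z$ is at least a constant times $s/\tau$. By comparison with an integral, the weight of the points with $|y-z|>2s\sqrt{\ln m}+\tau$ is $O(m^{-4}s/\tau)$.
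\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
We may assume $m\ge3$. Keep only the $r$ given columns, and replace $A$ by the matrix $X_{ij}=p_i\cdot h_j$, which has the same orders. Let $s=\sigma\kappa\le1$ and $L=\ln m$.

The covariance matrix of each row of $X$ is at least $s^2I$. Thus we can write $X=X^0+s\Xi$, where $\Xi$ has independent standard Gaussian entries and is independent of $X^0$. Each entry of $X^0$ is Gaussian with mean in $[-1,1]$ and variance at most one. So with probability $1-O(1/m)$, all entries satisfy $|X^0_{ij}|\le4\sqrt L$. Condition on such an $X^0$.

Now apply Lemma \ref{lem:grid} independently to each of the at most $m^2$ entries. Up to an event of probability $O(m^{-2})$, we may replace $X_{ij}$ by $y_{ij}+\xi_{ij}$, where the $\xi_{ij}$ are i.i.d.\ and independent of the grid points $y_{ij}$, and we may assume $|y_{ij}|\le7\sqrt L$. Condition on the $y_{ij}$. In column $j$, put $i$ and $i'$ in the same block if $y_{ij}=y_{i'j}$. The entries within a block are i.i.d., and distinct blocks are independent. Hence $X$ lies in a uniformly random chamber of this block arrangement.

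Each column has at most $14\sqrt L/\tau+1\le15L/s$ blocks. So the total number $b$ of blocks satisfies $b(1+\ln m)\le\mu$, where $\mu=30rL^2/s$. Let $k=\lfloor 2e^7\mu/m\rfloor+1$. We show that $\mrank(X)>r-k$ except with probability $e^{-m/2}$, which proves the theorem. We may assume $k\le r$.

Since $m\ge2r$, we have $m-r\ge m/2$ and $r\ln(50m/r)\le(m/2)\ln100\le 2.5m$. Apply Observation \ref{obs:chamber}, Proposition \ref{prop:main}, and \eqref{eq:tail} with $z=e^7$. This gives
\[
\Pr\big(\mrank(X)\le r-k\big)\le\exp\big(2.5km-3.5km+e^7\mu\big)\le e^{-km/2}.\qedhere
\]
\end{proof}

\section{Random point and hyperplane arrangements}\label{sec:sphere}

To prove Theorem \ref{thm:sphere}, we split each monotone transformation of a column into a linear part and a remainder. For a fixed transformation, it is known from work on kernel matrices \cite{elk} that such remainders behave like noise. We need a version which holds for all monotone transformations at once. We will use the following consequence of the matrix Chernoff inequality.

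\begin{thm*}[{\cite[Theorem 1.1]{tropp}}]
Let $S$ be a sum of independent positive semidefinite $a\times a$ random matrices, each of norm at most $b$. Then $\|S\|\le 8(\|\E S\|+b\ln a)$ with probability at least $1-1/a$.
\end{thm*}

Passing to a submatrix, we take $m=n=N=\lceil Cd\ln^5d\rceil$. Rescaling a normal vector does not affect the orders, so we take the $h_j$ to be standard Gaussian. Write $L=\ln d$. In this section, the constants $c_i$ and those implied by $O(\cdot)$ do not depend on $C$, and $d$ is large in terms of $C$.

Let $P$ be the matrix with rows $p_i$, and let $x_j=Ph_j$ be the $j$th undistorted column. Let $\Gamma=I-\one\one^T/N$ be the centering projection. Let $R=PP^T$, and let $R^{\circ k}$ be its $k$th entrywise power.

\begin{lem}\label{lem:P}
With high probability:
\begin{enumerate}
\item[(a)] $|p_i\cdot p_{i'}|\le d^{-0.4}$ for all $i\ne i'$;
\item[(b)] $\|\Gamma Pw\|^2\ge N\|w\|^2/(2d)$ for all $w\in\R^d$;
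\item[(c)] $\|\Gamma R^{\circ k}\Gamma\|=O(L)$, uniformly over $k\ge2$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) follows from concentration on the sphere and a union bound. For (b), all singular values of $\sqrt d\,P$ are $\sqrt N+O(\sqrt d)$ with high probability \cite[Theorem 5.39]{vershynin}. Centering subtracts at most $\|w\|^2\|P^T\one\|^2/N$ from $\|Pw\|^2$, and $\E\|P^T\one\|^2/N=1=o(N/d)$.

For $k\ge3$, part (a) gives $\|R^{\circ k}\|\le1+Nd^{-1.2}\le2$. For $k=2$, the matrix $R^{\circ2}-\one\one^T/d$ is the Gram matrix of the vectors $p_ip_i^T-I/d\in\R^{d^2}$. These have norm at most one, and their second moment operator has norm $2/(d(d+2))\le1/N$. By the matrix Chernoff inequality, their Gram matrix has norm $O(L)$. Since $\Gamma\one=0$, this proves (c).
\end{proof}

We now fix such a $P$. The columns $x_j$ are then independent Gaussian vectors with covariance $R$.

\begin{lem}\label{lem:split}
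There is an absolute constant $c_1>0$ such that, with high probability, there is a set $\mathcal J$ of at least $0.98N$ columns with the following properties. First, $\|x_j\|^2=O(N)$ for $j\in\mathcal J$. Second, let $y_j$ be any vectors in the same orders as the $x_j$. After rescaling each $y_j$ by a positive number, we can write $\Gamma y_j=a_j\Gamma x_j+z_j$ for $j\in\mathcal J$, where $a_j\in\R$,
\[
\|\Gamma y_j\|^2\ge c_1N/L,\qquad\text{and}\qquad \Big\|\sum_{j\in\mathcal J}z_jz_j^T\Big\|=O(NL^4).
\]
\end{lem}

\begin{proof}
We first consider a single column $x$. Let $\Phi$ be the standard normal distribution function, and let $v_1,\dots,v_N$ be the values of $\Phi$ on the entries of $x$. Each $v_i$ is uniform on $[0,1]$. Let $J=\lceil3\log_2N\rceil$ and $\omega(t)=\min(t,1-t)$.

Let $I$ range over the dyadic intervals in $[0,1]$ of length between $2^{-J}$ and $1/2$, and put $\omega(I)=\max_{t\in I}\omega(t)$. The intervals of each length contribute a harmonic sum to $\sum_I|I|/\omega(I)$, so this sum is $O(L^2)$. Let $\varphi_I$ be the indicator function of $\Phi^{-1}(I)$ minus its orthogonal projection, in Gaussian $L^2$, onto the affine functions. Applying $\varphi_I$ entrywise, define
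\[
\zeta_I=\frac{\Gamma\varphi_I(x)}{\sqrt{\omega(I)}},\qquad Q=\sum_I\zeta_I\zeta_I^T .
\]
Let $\hat\varphi_I(k)$ be the coefficients of $\varphi_I$ in the orthonormal Hermite basis. Then Mehler's formula gives
\[
\E\,\varphi_I(x)\varphi_I(x)^T=\sum_{k\ge2}\hat\varphi_I(k)^2R^{\circ k},\qquad \sum_k\hat\varphi_I(k)^2\le|I|.
\]
Thus $\E\tr Q=O(NL^2)$, and by Lemma \ref{lem:P}(c), $\|\E Q\|=O(L^3)$.

Let $N_t=|\{i\mid v_i\le t\}|$. Call the column \emph{regular} if:
\begin{enumerate}
\item[(i)] $\tr Q$ and $\|x\|^2$ are at most $1000$ times their expectations;
\item[(ii)] $|v_i-v_{i'}|>2^{-J}$ for all $i\ne i'$;
\item[(iii)] $N_t\ge c_2Nt$ and $N-N_t\ge c_2N(1-t)$ whenever $0<N_t<N$, where $c_2=1/20000$.
\end{enumerate}
We check that a column is regular with probability at least $0.99$. Condition (i) fails with probability at most $0.002$. By Lemma \ref{lem:P}(a), on the square $[-4\sqrt{\ln N},4\sqrt{\ln N}]^2$ the joint density of two entries of $x$ is at most $1+d^{-0.3}$ times the product of their densities. Hence for $i\ne i'$ and any Borel set $T\subseteq[0,1]^2$,
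\[
\Pr\big((v_i,v_{i'})\in T\big)\le(1+d^{-0.3})\operatorname{area}(T)+4N^{-8}.
\]
It follows that (ii) fails with probability $O(1/N)$. It also follows, by Chebyshev's inequality, that $\Pr(N_t<Nt/2)\le4/(Nt)+5d^{-0.3}$ for $t\ge1/N$. Sum this over the powers of two in $[10^4/N,1/2]$. Except with probability $0.001$, we have $N_t\ge Nt/2$ at all of them, and so $N_t\ge Nt/4$ for all $t\ge20000/N$. For smaller $t$, the bound $N_t\ge1$ suffices. The other inequality in (iii) is symmetric.

Let $\mathcal J$ be the set of regular columns, and write $Q_j$ for the matrix $Q$ of column $j$. With high probability, $|\mathcal J|\ge0.98N$. Applying the matrix Chernoff inequality to the matrices $Q_j\one_{j\in\mathcal J}$, with high probability we also have
\begin{equation}\label{eq:Q}
\Big\|\sum_{j\in\mathcal J}Q_j\Big\|=O(NL^3).
\end{equation}

The rest of the proof is deterministic. Let $x$ be a regular column, and let $y$ be in the same order. By (ii), we can choose a multiple $t$ of $2^{-J}$ strictly inside each gap between consecutive values $v_i$. Let $e_t$ be the indicator vector of $\{i\mid v_i>t\}$. Then $\Gamma y=\sum_t\lambda_t\Gamma e_t$ with all $\lambda_t>0$. Rescale $y$ so that
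\[
\sum_t\lambda_t\sqrt{\omega(t)}=1.
\]

For $t\le t'$, condition (iii) gives
\[
\Gamma e_t\cdot\Gamma e_{t'}=N_t(N-N_{t'})/N\ge c_2^2Nt(1-t')\ge0 .
\]
Divide the thresholds into at most $2J$ classes, so that within a class they lie on one side of $1/2$ and $\omega$ varies by a factor of at most two. Within a class, $t(1-t')\ge\frac14\sqrt{\omega(t)\omega(t')}$. Discarding the terms from different classes and applying the Cauchy--Schwarz inequality, we find $\|\Gamma y\|^2\ge c_2^2N/(8J)\ge c_1N/L$.

Finally, the shorter of $[0,t]$ and $[t,1]$ is a union of at most $J$ nonoverlapping dyadic intervals, each with $\omega(I)\le\omega(t)$. So $\Gamma e_t$ is a multiple of $\Gamma x$, plus or minus $\sum\sqrt{\omega(I)}\,\zeta_I$ over these intervals. Summing over $t$, we obtain $\Gamma y=a\Gamma x+z$, where $z=\sum_I\beta_I\zeta_I$ and
\[
\|\beta\|_2\le\sum_t\lambda_t\sqrt{J\omega(t)}=\sqrt J.
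\]
By Cauchy--Schwarz, $zz^T\preceq JQ$. Together with \eqref{eq:Q}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sphere}]
Assume the conclusions of Lemmas \ref{lem:P} and \ref{lem:split}. A standard Gaussian has absolute value at least $1/4$ with probability greater than $0.8$. Slabs in $\R^d$ have VC dimension $O(d)=o(N)$. So by the Vapnik--Chervonenkis theorem \cite{vc}, we may also assume that for every $w\in\R^d$, at least $0.7N$ columns satisfy $|w\cdot h_j|\ge\|w\|/4$.

Suppose that some matrix with columns $y_j$ has the same orders as $A$ and has rank less than $d$. Apply Lemma \ref{lem:split} to it. Let $V$ be the span of the vectors $\Gamma y_j$, and let $U$ be the column space of $\Gamma P$. Then $\dim V<d=\dim U$.

First, we show that most columns have a substantial linear part. Each $z_j$ lies in $U+V$, which has dimension less than $2d$. Hence
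\[
\sum_{j\in\mathcal J}\|z_j\|^2\le2d\,\Big\|\sum_{j\in\mathcal J}z_jz_j^T\Big\|=O(dNL^4).
\]
So at least $0.9N$ columns $j\in\mathcal J$ have $\|z_j\|^2=O(dL^4)$. If $C$ is large, this is at most $c_1N/(4L)$. For these columns, $\|a_j\Gamma x_j\|^2\ge c_1N/(4L)$, and therefore $a_j^2\ge c_3/L$ for an absolute constant $c_3>0$.

Next, choose a unit vector $u\in U$ orthogonal to $V$, and let $w=P^Tu$. By Lemma \ref{lem:P}(b), $\|w\|^2\ge N/(2d)$. For each $j\in\mathcal J$,
\[
0=u\cdot\Gamma y_j=a_j(w\cdot h_j)+u\cdot z_j .
\]
At least $0.6N$ columns in $\mathcal J$ have both $a_j^2\ge c_3/L$ and $|w\cdot h_j|\ge\|w\|/4$. Thus
\[
0.6N\cdot\frac{c_3}{L}\cdot\frac{N}{32d}\ \le\ \sum_{j\in\mathcal J}(u\cdot z_j)^2=O(NL^4).
\]
This says that $N=O(dL^5)$, which is a contradiction when $C$ is large.
\end{proof}

\section{Conclusion and Open Questions}\label{sec:open}

In each of our models, the column orders determine the rank $d$ from a number of rows which is nearly linear in $d$, although the Radon and VC ranks need exponentially large matrices. Theorem \ref{thm:law} shows that a logarithmic factor is needed when there are only $d$ independent columns. We do not know whether it is needed when there are more.

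\begin{question}
Does Theorem \ref{thm:sphere} hold whenever $m,n\ge(1+\eps)d$?
\end{question}

Theorem \ref{thm:law} requires $m/n\to\infty$. When $m/n$ is bounded, the factor $(50m/n)^{kn}$ in Proposition \ref{prop:main} is no longer negligible.

\begin{question}
What is the order of magnitude of $N-\mrank(A)$ for a random $N\times N$ matrix?
\end{question}

Finally, our proofs use linear structure throughout. They give no lower bound on the oriented matroid completion rank of \cite{lien}, and do not settle the questions raised there about its growth.

\begin{question}
Does the oriented matroid completion rank of a random $N\times N$ matrix grow like a power of $N$?
\end{question}

\appendix

\section{Fixed spaces of random permutations}

The fixed space of a permutation is spanned by the indicator vectors of its cycles. We generate the cycles by the standard stick-breaking construction \cite[Chapter 3]{pitman}. Let $\theta_1,\theta_2,\dots$ be independent and uniform on $[0,1]$. Start with $U_0=[m]$, and obtain $U_t$ by keeping each element of $U_{t-1}$ independently with probability $\theta_t$. The nonempty sets $U_{t-1}\setminus U_t$ are distributed as the cycles of a uniform permutation, whose fixed space is then spanned by the vectors $\one_{U_t}$.

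We use an observation of Odlyzko \cite{odlyzko}. Condition on everything before step $t$, and let $K\subseteq\R^m$ be a subspace whose projection to the coordinates in $U_{t-1}$ has dimension $a\ge1$. If $\one_{U_t}\perp K$, then some fixed $a$ of these coordinates of $\one_{U_t}$ are determined by the others. Thus
\begin{equation}\label{eq:odl}
\Pr(\one_{U_t}\perp K)\le\int_0^1\max(\theta,1-\theta)^a\,d\theta\le\min\Big(\frac34,\frac2{a+1}\Big).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:span}]
We reveal the permutations one at a time. Let $K$ be the orthogonal complement of the span of the fixed spaces revealed so far. We must show that $K$ becomes zero. Set
\[
\gamma=\eps/10,\qquad s=\lfloor m/\ln^3m\rfloor,\qquad q=\lceil\ln^2m\rceil,\qquad T=\lfloor(1-\gamma)\ln m\rfloor .
\]
Divide the permutations into three batches, the first and last of which have size $\lfloor\gamma\nu\rfloor$. Each of the following steps fails with probability $e^{-\Omega(\nu)}$, where implied constants depend on $\eps$.

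\emph{Step 1: after the first batch, every nonzero vector of $K$ has more than $s$ nonzero entries.}
Fix a set $I$ of $s$ rows. While the subspace of vectors in $K$ supported on $I$ is nonzero, each permutation reduces its dimension with probability at least $1/4$, by \eqref{eq:odl} with $t=1$. Since $s=o(\nu)$, Chernoff's inequality shows that this subspace survives the batch with probability $e^{-\Omega(\nu)}$. There are at most $m^s=e^{o(\nu)}$ choices of $I$.

\emph{Step 2: after the second batch, $\dim K<q$.}
Suppose that the conclusion of Step 1 holds and that $\dim K\ge q$. We show that the next permutation reduces $\dim K$ by at least $T$ with probability $1-o(1)$, uniformly in $K$. Fix a subspace $K'\subseteq K$ of dimension $q$.

The quantity $-\ln(\theta_1\cdots\theta_T)$ is a sum of $T$ independent exponential variables of mean one. So with probability $1-o(1)$, the product $\theta=\theta_1\cdots\theta_T$ is at least $m^{\gamma/2-1}$. Given the $\theta_t$, the set $U_T$ contains each row independently with probability $\theta$. We can therefore couple it to contain the union of $q$ independent random sets, each of which includes each row with probability $\theta/q$. By Step 1, each of these sets misses the support of a given nonzero vector of $K'$ with probability at most $e^{-s\theta/q}=o(1/q)$. So with probability $1-o(1)$, each set in turn reduces the dimension of the subspace of $K'$ vanishing on the earlier sets, until that subspace is zero. In this case, the projection of $K'$ to the coordinates in $U_T$ is injective, and so is its projection to each $U_t\supseteq U_T$.

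For $1\le t\le T$, let $K_t'$ be the subspace of $K'$ orthogonal to $\one_{U_1},\dots,\one_{U_{t-1}}$. It has dimension at least $q-T$. By \eqref{eq:odl}, the probability that $K'$ projects injectively to $U_{t-1}$ and yet $\one_{U_t}\perp K_t'$ is at most $2/(q-T)$. Summing over $t$ gives $2T/(q-T)=o(1)$. Thus with probability $1-o(1)$, the vectors $\one_{U_1},\dots,\one_{U_T}$ define independent functionals on $K'$, and $\dim K$ falls by at least $T$.

By Chernoff's inequality, except with probability $e^{-\Omega(\nu)}$, at most $\gamma\nu$ permutations in the second batch fail to do this while $\dim K\ge q$. If $\dim K$ stayed at least $q$ throughout the batch, it would therefore fall by at least
\[
(1-4\gamma)\nu T\ge(1-6\gamma)\nu\ln\nu>m,
\]
which is impossible.

\emph{Step 3: after the third batch, $K=0$.}
While $K\ne0$, each permutation reduces its dimension with probability at least $1/4$, by \eqref{eq:odl}. Since $q=o(\nu)$, Chernoff's inequality completes the proof.
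\end{proof}

\end{document}
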